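# WEIGHTS OUTSIDE THE CONE AND THE FAILURE OF LONG-STEP AHO METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted complementarity problem (wCP) prescribes the product $x\circ s$ of two elements of a symmetric cone. Over the nonnegative orthant, strictly feasible monotone linear wCPs can be solved by long Newton steps on this equation. For semidefinite matrices the Newton direction is that of Alizadeh, Haeberly and Overton (AHO), and $x\circ s$ can leave the cone. We show that the long-step theory then breaks down, already for semidefinite programs with blocks of order at most two. First, there are programs and feasible starting points, arbitrarily well centered in the spectral norm, from which no choice of centering parameters and steplengths in $[0,1]$ brings the duality gap below half its initial value. Second, for every fixed centering parameter in $(0,1)$, the wide-neighborhood and fraction-to-the-boundary methods can converge to a nonoptimal point when started on the central path at the identity. Third, feasible Newton methods that keep their products and targets uniformly inside the cone need exponentially many steps, in the bit length, on programs of order three. We also prove that solvability of a strictly feasible monotone linear wCP is NP-hard for certain fixed block weights arbitrarily close to the cone.

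**Key words.** weighted complementarity, semidefinite programming, AHO direction, long-step methods, lower bounds

**AMS subject classifications.** 90C51, 90C33, 90C22

## 1. Introduction

This paper asks whether long Newton steps, which solve weighted complementarity problems over the orthant, also solve them over the semidefinite cone. The answer is negative, even when the weight is zero.

Potra [13] defined the wCP in any Euclidean Jordan algebra, with a weight $w$ in the cone of squares. For the orthant he analyzed two methods that apply Newton's method to $x\circ s=w(t)$, where $w(t)$ moves from the product at the starting point to $w$. He left the general algebra to later work. His construction rests on the fact that every interior point solves a wCP with an admissible weight, namely its own product. For matrices this is false, because $(XS+SX)/2$ can be indefinite when $X$ and $S$ are positive definite. The existence theory in [4, 9] concerns weights in the cone.

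For matrices, the Newton direction for $x\circ s=\sigma\mu e$ is the AHO direction [1]. Monteiro [8] proved polynomial bounds for it in narrow neighborhoods defined by the Frobenius norm. Monteiro and Zhang [10] proved polynomial bounds in the wide neighborhood for a class of scaled directions, which contains the Nesterov–Todd direction but not AHO. Kojima, Shida and Shindoh [6] obtained a globally convergent AHO method by keeping $x\circ s$ inside the cone, without a polynomial bound. To our knowledge, it has remained open whether the long-step AHO method, or the method of [6], is polynomial.

Our main contribution is to answer both questions negatively.

- From certain nearly centered points, no centering parameters and no primal and dual steplengths in $[0,1]$ lead to the solution. The same holds when Mehrotra's corrector [7] is used at every step (Theorem 4.1).
- A perfect starting point does not help. For each fixed centering parameter in $(0,1)$ and each steplength rule in a broad class, the method fails on some program for which $x=s=e$ is feasible (Theorem 4.3). This covers the long-step path-following method and the basic iteration of [1].
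- Requiring $x\circ s\succeq\gamma\mu e$ can force exponentially many line segments (Theorem 4.5). This applies to the method of [6] and to the literal extensions of both algorithms of [13].

The first two failures are caused by weights outside the cone. Theorem 2.2 shows that such weights also make the wCP itself NP-hard.

The closest earlier result is due to Muramatsu and Vanderbei [11]. They showed that primal-dual affine scaling with the AHO direction, and its continuous trajectory, can converge to a nonoptimal point. Affine scaling uses no centering. In our examples centering is allowed, and the start may lie on the central path. Our failures are also distinct from the known singularity of the AHO system at some interior points [14], since every system encountered is nonsingular. Convergence failures were found for nonconvex programs by Wächter and Biegler [15], and for a corrector method in linear programming by Cartis [3]. We borrow the idea of fitting an instance to the history of an algorithm from [12], and that of counting line segments in a neighborhood from [2].

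These are worst-case results, and the programs in Theorems 4.1 and 4.3 have many blocks. Theorem 4.3 uses real data and does not cover varying centering parameters or corrector terms. None of our results says that a wCP with a weight in the cone is hard for other algorithms.

**Conventions.** The algebra $\mathcal J$ is a product of *blocks*, each equal to $\mathbb R$ or to the space $\mathbb S^2$ of symmetric $2\times2$ matrices. We write $x\circ s=(xs+sx)/2$ and $\langle x,s\rangle=\operatorname{tr}(xs)$. The identity is $e$, the order is $n=\operatorname{tr}e$, and $\mu=\langle x,s\rangle/n$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. Matrix norms are spectral, and $\|u\|_x=\|x^{-1/2}ux^{-1/2}\|$. The prefix $\Delta$ marks an entry of a search direction. The semidefinite cone of $\mathbb S^2$ is a Lorentz cone, so all our examples are also second-order cone programs.

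## 2. The weighted complementarity problem

A *program* consists of a subspace $\mathcal L\subset\mathcal J$ and two points $x^0,s^0\in\mathcal J$. Its wCP with weight $w$ is
$$x\circ s=w,\qquad x\in x^0+\mathcal L,\quad s\in s^0+\mathcal L^\perp,\qquad x,s\succeq0. \tag{2.1}$$
In the terminology of [13], this linear wCP is skew-symmetric and hence monotone. For $w=0$ it expresses optimality for the semidefinite program of minimizing $\langle s^0,x\rangle$ over $x\in x^0+\mathcal L$, $x\succeq 0$.

A pair satisfying the affine constraints with $x,s\succ0$ is *strictly feasible*. The *mirror* of a program is obtained by exchanging $x$ with $s$ and $\mathcal L$ with $\mathcal L^\perp$. Direct sums of programs are formed blockwise.

If a strictly feasible pair exists, then (2.1) has exactly one solution for each $w\succ0$ [9]. It then has a solution for each $w\succeq0$, because the feasible pairs with $\mu$ below a given bound form a compact set. We now let the weight leave the cone.

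**2.1. A single block.** Fix positive rationals $c,p$ with $c^2+p^2=1$, and set
$$W=\operatorname{diag}(c+1,\,c-1),\qquad [a]=\begin{pmatrix}a_1&a_2\\a_2&-a_1\end{pmatrix}\quad(a\in\mathbb R^2).$$
The negative eigenvalue of $W$ can be arbitrarily close to zero. Note that $I+[a]\succeq0$ if and only if $|a|\le1$.

**LEMMA 2.1.** *Let $X=I+[a]$. If $|a|<1$, the unique solution of $X\circ S=W$ is*
$$S=\lambda I+[(1,0)-\lambda a],\qquad \lambda=\frac{c-a_1}{1-|a|^2},$$
*and $S\succeq0$ if and only if $|a_2|\ge p$. If $|a|=1$, there is no solution unless $a_1=c$.*

*Proof.* For $S=\lambda I+[b]$ we have $X\circ S=(\lambda+a^Tb)I+[b+\lambda a]$. The equation therefore means $b=(1,0)-\lambda a$ and $\lambda(1-|a|^2)=c-a_1$. For $|a|<1$,
$$\det S=\lambda(c+a_1)-1=\frac{a_2^2-p^2}{1-|a|^2}.$$
If $|a_2|\ge p$, then $|a_1|<c$, so the trace of $S$ is positive. ∎

Thus an indefinite weight excludes a whole strip of positive definite matrices $X$.

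**2.2. The complexity of solvability.**

**THEOREM 2.2.** *For each fixed $W$ as above, it is NP-hard to decide whether (2.1) has a solution, for strictly feasible programs with rational data, blocks $\mathbb S^2$, and weight $(W,\dots,W)$.*

*Proof.* We first construct a block with exactly two states. Let $k=1-p$, so that $k<c$ and $c^2+k^2=2k$. For a rational $b<c$ close to $c$, put
$$h=(b,-k),\qquad H=b^2+k^2,\qquad a(t)=(0,1)+th.$$
We may assume $H>k$ and $bc>k^2$. The line $a(t)$ meets the unit circle at $t=0$ and $t=2k/H$, and at neither point is $a_1=c$. Between these points let $S(t)$ be given by Lemma 2.1. It is positive semidefinite for $0<t\le1$, and
$$\langle[h],S(t)\rangle=2b-2f(t),\qquad f(t)=\frac{(c-bt)(Ht-k)}{t(2k-Ht)}.$$
We have $f(k/H)=0<f(1)$ and
$$\frac{f'(1)}{f(1)}=\frac{k^2-bc}{c^2-b^2}+\frac{k}{H-k},$$
which is negative for $b$ close to $c$. Hence $f(t_1)=f(1)$ for some $t_1\in(0,1)$. After clearing denominators, $f(t)=f(1)$ is a nontrivial equation of degree at most two with rational coefficients. Its roots are therefore exactly $t_1$ and $1$, and $t_1$ is rational.

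We reduce from exact cover [5]: given a zero-one matrix $C$, is there a zero-one vector $\xi$ with $C\xi=\mathbf 1$? Parametrize the primal affine space by $\xi$, with one block for each column and two for each row:
$$X_j=I+[a(t_1+(1-t_1)\xi_j)],\qquad X_i^\pm=I+[(0,\ p\pm\eta(C\xi-\mathbf 1)_i)].$$
The conditions $X_j\succeq0$ bound each $\xi_j$ by a constant. Choose a rational $\eta>0$, inversely proportional to the number of columns, such that $\eta|(C\xi-\mathbf 1)_i|<\min\{p,1-p\}$ for all these $\xi$. Let $s^0$ have blocks $S_j=S(1)$ and $S_i^\pm=I$. The dual constraints are
$$(1-t_1)\langle[h],S_j-S(1)\rangle+\eta\sum_iC_{ij}\langle[(0,1)],S_i^+-S_i^-\rangle=0. \tag{2.2}$$
The program is strictly feasible: take $\xi=0$, and add a large multiple of $e\in\mathcal L^\perp$ to $s^0$.

In a solution of (2.1), Lemma 2.1 applied to $X_i^+$ and $X_i^-$ forces $C\xi=\mathbf 1$. Then $S_i^+=S_i^-$, and (2.2) forces $\xi_j\in\{0,1\}$. Conversely, Lemma 2.1 turns every exact cover into a solution of (2.1). ∎

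## 3. The AHO direction and long-step rules

At a strictly feasible pair, the Newton direction toward a target $w$ solves
$$s\circ u+x\circ v=w-x\circ s,\qquad u\in\mathcal L,\quad v\in\mathcal L^\perp. \tag{3.1}$$
Since $x\succ0$, the first equation determines $v$ from $u$. If all blocks are scalar, the system is nonsingular. Along the direction,
$$(x+\alpha u)\circ(s+\alpha v)=(1-\alpha)\,x\circ s+\alpha w+\alpha^2u\circ v. \tag{3.2}$$
To first order, the method thus follows solutions of wCPs whose weights start at $x\circ s$.

The *AHO direction* with centering parameter $\sigma$ has target $w=\sigma\mu e$. A step of length $\alpha$ multiplies $\mu$ by $1-\alpha+\alpha\sigma$. The *corrected direction* [1, 7] is obtained by subtracting $u^a\circ v^a$ from the right-hand side, where $(u^a,v^a)$ is the AHO direction for $\sigma=0$.

For $0<\gamma<1$, the neighborhood $\mathcal N_\infty(\gamma)$ consists of the strictly feasible pairs for which all eigenvalues of $xs$ lie in $[(1-\gamma)\mu,(1+\gamma)\mu]$. The wide neighborhood $\mathcal N_\infty^-(\gamma)$ imposes only the lower bound.

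**Algorithm 1** (*AHO method started at the identity*)

> Given $\sigma\in(0,1)$ and a program with $x^0=s^0=e$, for $k=0,1,\dots$:
> 1. Solve (3.1) at $(x^k,s^k)$ with $w=\sigma\mu_ke$, obtaining $(u^k,v^k)$.
> 2. Choose $\alpha_k\in[0,1]$ that preserves strict feasibility.
> 3. Set $(x^{k+1},s^{k+1})=(x^k,s^k)+\alpha_k(u^k,v^k)$.

Let $\mathcal B_k$ be the set of quadruples $(x^k_b,s^k_b,u^k_b,v^k_b)$, where $b$ runs over the blocks. Multiplicities are ignored.

**DEFINITION 3.1.** A rule for choosing $\alpha_k$ is a *long-step rule* if

1. $\alpha_k$ is a function of $\mathcal B_0,\dots,\mathcal B_k$;
2. there is a constant $\theta\in(0,1)$ such that
$$\alpha_k\ge\frac{\theta}{1+\|u^k\|_{x^k}+\|v^k\|_{s^k}}\qquad\text{whenever }(x^k,s^k)\in\mathcal N_\infty(\theta). \tag{3.3}$$

The rule may use $\mu_k$, which is determined by its earlier choices. It need not be continuous. The standard examples are the following.

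- **(F)** Take $\alpha_k=\min\{1,\tau\hat\alpha\}$, where $\hat\alpha$ is the step to the boundary of the cone and $\tau\in(0,1)$ is fixed.
- **(N)** Take the largest $\alpha_k\le1$ for which the segment stays in $\mathcal N_\infty^-(\gamma)$, or in $\mathcal N_\infty(\gamma)$, with $\gamma$ fixed.

Both satisfy the first condition, and (F) satisfies (3.3) with $\theta=\tau$. For (N), consider a step from $\mathcal N_\infty(\theta)$ no longer than the bound in (3.3). It changes $x$, $s$ and $\mu$ by factors between $1-\theta$ and $1+\theta$, in the semidefinite order. The eigenvalues of $xs/\mu$ therefore stay within $O(\theta)$ of $1$, and (3.3) holds once $\theta$ is small relative to $\gamma$.

## 4. Three obstructions to long steps

**4.1. Starting near the central path.** In this subsection the parameters are arbitrary. They may depend on all the data, and the primal and dual steplengths may differ.

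**THEOREM 4.1.** *Let $0<\gamma<1$, and select either the AHO direction or the corrected direction. There are a program with a unique, strictly complementary optimal pair and a point $(x^0,s^0)\in\mathcal N_\infty(\gamma)$, with $\mu_0=1$, such that the following hold.*

1. *The selected direction is defined at every strictly feasible pair.*
2. *Every strictly feasible sequence*
$$x^{k+1}=x^k+\alpha_ku^k,\qquad s^{k+1}=s^k+\beta_kv^k$$
*generated by this direction with $\sigma_k,\alpha_k,\beta_k\in[0,1]$ satisfies $\mu_k\ge1/2$ for all $k$.*

*Proof.* We choose $\eta>0$ small, then $M$ large, then $N$ large. Put $A=M^2$ for the AHO direction and $A=M^{-2}$ for the corrected direction.

Consider one matrix block and scalar blocks $0,\dots,2N$. Let $\mathcal L=\mathbb Rd$, where $d$ has matrix block $\operatorname{diag}(0,M)$, $d_0=-2$, and $d_i=(-1)^i$ for $i\ge1$. Start from
$$X^0=\begin{pmatrix}A&0\\0&1\end{pmatrix},\quad S^0=\begin{pmatrix}1/A&\gamma/\sqrt A\\ \gamma/\sqrt A&1\end{pmatrix},\quad x_i^0=1,\quad s_0^0=1,\quad s_i^0=1-\gamma d_i\ \ (i\ge1).$$
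The eigenvalues of $x^0s^0$ are $1$ and $1\pm\gamma$, and $\mu_0=1$.

For large $N$ we have $\langle s^0,d\rangle<0$, so the unique primal optimum is $x^0+d/2$. Only scalar block $0$ is singular there. Consequently the dual optimum is unique and strictly complementary. The program of the theorem is the direct sum of this program and its mirror. We describe the first half. The formulas for the second half have $\alpha_k$ and $\beta_k$ exchanged.

At a strictly feasible pair write
$$X=\operatorname{diag}(A,\xi),\qquad S=\begin{pmatrix}y&z\\z&r\end{pmatrix}.$$
For a right-hand side $g$, the Newton system has the unique solution with $u=td$ and
$$t=\frac{\sum_i d_ig_i/x_i}{\sum_i d_i^2s_i/x_i}. \tag{4.1}$$
The sums include the $(2,2)$ entries of the matrix block as one more scalar. This proves the first assertion.

Put $\kappa=Mt/\xi$ and $\hat\kappa=Mt/(A+\xi)$. A subscript $a$ refers to the AHO direction with $\sigma=0$. Then
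$$\begin{aligned}
\Delta y&=\sigma\mu/A-y,\\
\Delta r&=\sigma\mu/\xi-(1+\kappa)r+\{\kappa_a(1+\kappa_a)r\},\\
\Delta z&=-(1+\hat\kappa)z+\{\hat\kappa_a(1+\hat\kappa_a)z\},
\end{aligned}\tag{4.2}$$
where the terms in braces occur only for the corrected direction.

Let $T_k=\sum_{i<k}(\alpha_i+\beta_i)$. We claim that, as long as $T_k\le\eta$, the scalar blocks stay within $1/2$ of their initial values and
$$1/2\le\mu\le2,\qquad t,t_a\in[\gamma/2,\,3\gamma] \tag{4.3}$$
in both halves.

Suppose this holds before iteration $k$. The scalar blocks of the earlier directions are bounded by an absolute constant, so the scalar blocks have moved by $O(\eta)$. By (4.2), $r$ is bounded in terms of $M$ alone, and
$$1\le\xi\le1+3\gamma MT_k,\qquad Ay\le2. \tag{4.4}$$
Divide both sums in (4.1) by $2N$. The matrix block and scalar block $0$ contribute $O(1/N)$ to these sums and to $\mu$, with constants depending on $M$. If we omit these contributions and give the other scalars their initial values, we obtain $\mu=1$ and $t_a=\gamma$. We also obtain $t=\gamma$ for the AHO direction and $t=\gamma(2-\gamma^2)$ for the corrected direction, for every $\sigma$. The claim follows when $\eta$ is small in terms of $\gamma$, and $N$ is large in terms of $\gamma$ and $M$.

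It remains to prove that $T_k$ never reaches $\eta$. If it does, stop at the first such step and shorten that step so that $T_k=\eta$. This preserves strict feasibility. From $S\succ0$ and (4.4), all iterates up to this one satisfy
$$Az^2<2r. \tag{4.5}$$

*The AHO direction.* Here $0<\hat\kappa\le3/M\le1$, so $z\ge(1-2\eta)z^0$. For $\eta\le1/8$, (4.5) gives $r>\gamma^2/4$. For $M\ge32/\gamma^3$ it follows that, at iteration $i$,
$$\Delta r\le\frac{2-\gamma Mr/2}{\xi}\le-\frac{\gamma Mr}{4(1+3\gamma MT_i)}.$$
Multiplying the final values of $r$ in the two halves yields
$$\frac{\gamma^4}{16}<\exp\Big(-\sum_{i<k}\frac{\gamma M(T_{i+1}-T_i)}{4(1+3\gamma MT_i)}\Big)\le(1+3\gamma M\eta)^{-1/12}.$$
This is false for large $M$.

*The corrected direction.* Take $\eta<\gamma^2/2304$ and $M\ge\max\{10,1/(3\gamma\eta)\}$. Then
$$\kappa_a\ge\frac1{12\eta}\ge100,\qquad 0<\hat\kappa\le\kappa\le6\kappa_a,\qquad \hat\kappa_a\ge0.99\,\kappa_a.$$
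By (4.2) and induction, $r\ge1$, $0\le\Delta r\le\frac54\kappa_a^2r$, and $\Delta z\ge\frac34\kappa_a^2z>0$. For $b\ge0$ we have $(1+\frac34b)^2\ge(1+\frac14b)(1+\frac54b)$. Step $i$ therefore multiplies $Az^2/r$ by at least $1+\beta_i/(576\eta^2)$.

This ratio starts at $\gamma^2$ and stays below $2$, so $\sum\beta_i\le1152\eta^2/\gamma^2$. The mirror gives the same bound for $\sum\alpha_i$. Hence $\eta\le2304\eta^2/\gamma^2$, a contradiction. ∎

**4.2. Starting at the identity.** In Theorem 4.1 the initial product is already indefinite. We now show that Algorithm 1 can create such a product itself. Fix $\sigma\in(0,1)$ and a long-step rule with constant $\theta$. The plan is to leave a matrix block undisturbed until it is ill conditioned, and then to act on it in two consecutive iterations. For this we need linear functionals that vanish on all earlier directions.

A scalar block has *type P* if its iterates are $(\mu_i,1)$, and *type D* if they are $(1,\mu_i)$. These are the iterates of the one-dimensional programs with $\mathcal L=\mathbb R$ and $\mathcal L=\{0\}$. With $E=\operatorname{diag}(0,1)$, the program on $\mathbb S^2$ with $\mathcal L=\mathbb RE$ has iterates
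$$X=\operatorname{diag}(1,\mu_i),\qquad S=\operatorname{diag}(\mu_i,1). \tag{4.6}$$
Let $\mathcal T$ be the direct sum of these three programs and the mirror of the third. Its Newton systems are nonsingular. Both $\mathcal T$ and Definition 3.1 are symmetric in $x$ and $s$, so we may exchange their roles whenever convenient.

Fix an integer $k$. Call a program with $x^0=s^0=e$ *tame* if it is the direct sum of $\mathcal T$ and a program with scalar blocks, and has the following property. For all steplengths in $[0,1]$, the iterates $0,\dots,k$ are strictly feasible and satisfy
$$\|u\|_x+\|v\|_s<2,\qquad |x_bs_b/\mu-1|<\theta\quad\text{in every scalar block }b.$$
On a tame program our rule gives $\alpha_i\ge\theta/3$ for $i\le k$. Hence
$$\mu_k\le(1-\theta(1-\sigma)/3)^k. \tag{4.7}$$

**LEMMA 4.2.** *For every $k$ there are a tame program and linear functionals $\ell,\ell'$ with the following properties, possibly after exchanging $x$ and $s$.*

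1. *Along the run of the rule, $\ell(u^i)=\ell'(u^i)=0$ for $i<k$, while $\ell(u^k)=1$ and $\ell'(u^k)=0$.*
2. *For all sufficiently small $\alpha>0$, the primal direction $u(\alpha)$ at $(x^k,s^k)+\alpha(u^k,v^k)$ satisfies $\ell'(u(\alpha))>0$.*

*Proof.* Say that a tame program *detects iteration $j$* if some functional $\ell$ of the blocks outside $\mathcal T$ vanishes on $u^0,\dots,u^{j-1}$ but not on $u^j$, or if the same holds for the $v^i$. Adding a block of type P to $\mathcal T$ gives a program that detects iteration $0$.

Suppose that a tame program with subspace $\mathcal L$ detects iteration $j\le k$, say on the primal side. Append two pairs of scalar blocks, written as
$$(y_1\pm d,\ 1\pm z_1)\qquad\text{and}\qquad(1\pm d,\ y_2\pm z_2),$$
where the first entry is primal and the second is dual. Initially $y_1=y_2=1$ and $d=z_1=z_2=0$. The new primal subspace and its orthogonal complement are described by
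$$u\in\mathcal L,\quad\Delta d=\delta\,\ell(u);\qquad\qquad v+2\delta(\Delta z_1+\Delta z_2)\,\ell\in\mathcal L^\perp,$$
with $\Delta y_1,\Delta y_2,\Delta z_1,\Delta z_2$ otherwise free. Here $\ell$ is identified with a vector. Append also, as direct summands, one block of type P and one of type D. Denote their nonzero direction components by $u_P$ and $v_D$.

For $\delta=0$, all new blocks have type P or D. By continuity and compactness of the set of steplengths, the program remains tame for small $\delta>0$. Fix such a $\delta$.

The Newton equations of the two pairs are
$$\Delta y_m+z_m\Delta d+d\,\Delta z_m=\sigma\mu-y_m-dz_m\qquad(m=1,2), \tag{4.8}$$
$$\Delta d+z_1\Delta y_1+y_1\Delta z_1=-d-y_1z_1,\qquad \Delta z_2+y_2\Delta d+d\,\Delta y_2=-z_2-y_2d. \tag{4.9}$$
For $i<j$, the old direction extends to a solution with $\Delta d=\Delta z_m=0$ and $\Delta y_m=(\sigma-1)\mu_i$. The new blocks then duplicate blocks of $\mathcal T$. By induction, the sets $\mathcal B_i$ and the steplengths are unchanged for $i<j$.

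At iteration $j$, equations (4.8) and (4.9) give
$$\Delta y_m=(\sigma-1)\mu_j,\qquad\Delta z_1=-\Delta d/\mu_j,\qquad\Delta z_2=-\mu_j\Delta d.$$
Moreover $\Delta d\ne0$, since otherwise $(u,v)$ would solve the old system with $\ell(u)=0$. The two functionals
$$\Delta y_1-u_P,\qquad\Delta y_2-v_D \tag{4.10}$$
therefore vanish through iteration $j$.

After a step of positive length we have
$$y_m=\mu',\qquad d\ne0,\qquad z_1=-d/\mu_j,\qquad z_2=-\mu_jd,$$
where $\mu'<\mu_j$ is the new value of $\mu$. In the next direction write $\Delta d=\lambda d$. If the $m$th functional in (4.10) vanishes again, then (4.8) gives $\Delta z_m=-(1+\lambda)z_m$. Substitution in (4.9) gives
$$(1+\lambda)(\mu_j+\mu')=\sigma\mu'\quad(m=1),\qquad\lambda(\mu_j+\mu')=-\sigma\mu'\quad(m=2). \tag{4.11}$$
Together these would imply $\mu_j+\mu'=2\sigma\mu'$, which is impossible. The new program therefore detects iteration $j+1$.

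Continue until iteration $k$ is detected, and perform the construction once more with $j=k$. Take for $\ell$ the appropriate multiple of $\Delta d$, and put $\ell'=\pm(\Delta y_1-u_P)$. This gives the first property.

For a small step $\alpha>0$, continuity of the direction gives $\lambda>0$. The first equation in (4.11) requires $\lambda<0$. Hence $\ell'(u(\alpha))\ne0$ for all small $\alpha>0$, and by continuity one choice of sign gives the second property. ∎

**THEOREM 4.3.** *For every $\sigma\in(0,1)$ and every long-step rule, there is a program with $x^0=s^0=e$ on which all Newton systems of Algorithm 1 are nonsingular and the iterates converge to a pair with $\mu>0$.*

*Proof. Step 1: an estimate for one block.* For $\varepsilon>0$, write a matrix block as
$$X=\begin{pmatrix}1&\sqrt\varepsilon\,q\\ \sqrt\varepsilon\,q&\varepsilon r\end{pmatrix},\qquad S=\begin{pmatrix}\varepsilon y&\sqrt\varepsilon\,z\\ \sqrt\varepsilon\,z&f\end{pmatrix},$$
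and put
$$\tilde X=\begin{pmatrix}1&q\\q&r\end{pmatrix},\qquad\tilde S=\begin{pmatrix}y&z\\z&f\end{pmatrix},\qquad\rho=r-q^2.$$
If $\Delta X_{11}=0$, the Newton equations of this block are
$$\begin{aligned}
\Delta y+q\Delta z+z\Delta q&=\sigma\mu/\varepsilon-y-qz,\\
q\Delta z+z\Delta q+r\Delta f+f\Delta r&=\sigma\mu/\varepsilon-qz-rf,\\
(1+\varepsilon r)\Delta z+q(\Delta f+\varepsilon\Delta y)+\varepsilon z\Delta r+(f+\varepsilon y)\Delta q&=-(1+\varepsilon r)z-(f+\varepsilon y)q.
\end{aligned}\tag{4.12}$$
For $\varepsilon=0$, the coefficient matrix of $(\Delta y,\Delta z,\Delta f)$ has determinant $-\rho$. If also $\Delta q=0$, $\Delta r=1$, and the right-hand sides are replaced by zero, the solution is
$$\Delta\tilde S=-(f/\rho)\,(-q,1)^T(-q,1).$$

Set
$$h_0=\theta/4,\qquad f_0=h_0^4/8,\qquad R=f_0^{-4},\qquad\eta=\frac{f_0}{4(1+R)}.$$
Let $\mathcal C$ be the compact set defined by $|q|\le1$, $1/2\le\rho\le2(1+R)$ and $\|\tilde S\|\le4$. By uniform continuity, there is $\eta'\in(0,\eta]$ with the following property. If the block lies in $\mathcal C$, $0\le h\le 1$, and
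$$\mu\le\varepsilon\le\eta',\qquad|q-h|\le\eta',\qquad1+|\Delta q|\le\eta'\Delta r, \tag{4.13}$$
then, with $g=(-h,1)^T$,
$$\big\|\Delta\tilde S/\Delta r+(f/\rho)\,gg^T\big\|\le\eta. \tag{4.14}$$

*Step 2: the program.* Choose $k$ so that the bound in (4.7) is at most $\eta'$. Take the program of Lemma 4.2, with subspace $\mathcal L$, and set $\varepsilon=\mu_k$. Let $u_P$ now denote the direction of the type P block of $\mathcal T$. Define $\Lambda:\mathcal J\to\mathbb S^2$ by
$$\Lambda u=u_PE+\Gamma\ell(u)\begin{pmatrix}0&\sqrt\varepsilon\\ \sqrt\varepsilon&\varepsilon\end{pmatrix}+M\varepsilon\,\ell'(u)E.$$
The final program consists of $N$ copies of $\mathcal J$ and one new block $(X,S)$. It starts at the identity, and its primal subspace is
$$\{(u,\dots,u,\Lambda u):u\in\mathcal L\}.$$
We will choose $\Gamma$, then $M$, then $N$ large.

Since the primal direction determines the dual direction blockwise, the copies remain equal. The linear constraints of the Newton system reduce to
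$$u\in\mathcal L,\qquad\Delta X=\Lambda u,\qquad v+N^{-1}\Lambda^*\Delta S\in\mathcal L^\perp. \tag{4.15}$$
Regard $(x,s,\mu)$ as independent parameters of the old Newton system. Consider a compact set of states on which that system is nonsingular and $x,X\succ0$. For large $N$, the new system is nonsingular there, and $(u,v)$ converges uniformly to the old direction as $N\to\infty$. This does not require $S$ to stay away from the boundary of the cone.

For $i<k$, the old direction extends by
$$\Delta X=(\sigma-1)\mu_iE,\qquad\Delta S=(\sigma-1)\mu_i(I-E).$$
Indeed, $\Lambda^*\Delta S=0$ because $(\Lambda u)_{11}=0$ for every $u$. The new block follows (4.6), which already occurs in $\mathcal T$. Hence the sets $\mathcal B_i$ and the first $k$ steplengths are exactly unchanged. At iteration $k$ we have $\tilde X=\tilde S=I$.

*Step 3: iteration $k$.* Let $D=\begin{pmatrix}0&1\\1&1\end{pmatrix}$, whose norm and largest eigenvalue are $(1+\sqrt5)/2$. By Lemma 4.2 and (4.12), as $N\to\infty$,
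$$\Delta\tilde X\to\Gamma D+(\sigma-1)E,\qquad\Delta\tilde S\to-\Gamma D+(\sigma-1)(I-E).$$
Take $\Gamma\ge2/\eta'$ and put $h=\alpha_k\Gamma$. For large $N$, the denominator in (3.3) is at most $4\Gamma$, so $h\ge h_0$. Positive definiteness of the next $S$ gives $h\le2/3$. After the step,
$$\|\tilde X-(I+hD)\|\le1/\Gamma,\qquad\|\tilde S-(I-hD)\|\le1/\Gamma. \tag{4.16}$$

As $N\to\infty$, the old variables after this step approach the compact segment
$$\{(x^k,s^k,\mu_k)+\alpha(u^k,v^k,(\sigma-1)\mu_k):\ h_0/\Gamma\le\alpha\le1/\Gamma\},$$
formed with the old direction. Choose $\Gamma$ so large that the second property of Lemma 4.2 holds on this segment. The segment then has a compact neighborhood $\mathcal V$ of positive definite states on which the old system is nonsingular and $\ell'(u)$ is bounded below by a positive constant.

We have
$$\Delta q=\Gamma\ell(u),\qquad\Delta r=u_P/\varepsilon+\Gamma\ell(u)+M\ell'(u).$$
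Thus there are constants $c_0,C>0$ independent of $M$ such that, on $\mathcal V\times\mathcal C$,
$$\Delta r\ge c_0M,\qquad|\Delta q|+\|u\|+\|v\|\le C, \tag{4.17}$$
provided that $M$, and then $N$, are large.

*Step 4: the later iterations.* For $i>k$ let $T_i=r_i-r_{k+1}$. We claim that $T_i<R$, that the state stays in $\mathcal V\times\mathcal C$ and satisfies (4.13), and that
$$\tilde S=I-hD-t\,gg^T+G,\qquad t\ge0,\quad\|G\|\le\eta(1+T_i), \tag{4.18}$$
$$f_0\le f\le(1+T_i)^{-1/4},\qquad\rho\le2(1+T_i). \tag{4.19}$$
Here $t$ and $G$ depend on $i$. We argue by induction, starting from (4.16). If a step would reach $T_i\ge R$, we shorten it to make $T_i=R$ and derive a contradiction.

By (4.17), the steplengths used after iteration $k$ sum to at most $R/(c_0M)$. For large $M$ and $N$, the old variables therefore remain in $\mathcal V$, and (4.13) holds. Since $\rho$ is within $3\eta'$ of $1+h-h^2+T_i$, its required bounds hold as well. Summing (4.14) gives (4.18), so $\|G\|\le f_0/4$. From $f>0$ we obtain $t\le1$, and hence $\|\tilde S\|\le4$.

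For the lower bound on $f$, put $b=(1,h)^T$ and $e_2=(0,1)^T$. Then
$$b^Tg=0,\qquad b^T(I-hD)e_2=-h^2,\qquad b^T(I-hD)b\le1.$$
By (4.18), $|b^T\tilde Se_2|\ge h_0^2/2$ and $b^T\tilde Sb\le2$. Since $\tilde S\succ0$, the Cauchy–Schwarz inequality gives $f\ge h_0^4/8=f_0$.

For the upper bound, note that $f_{k+1}\le1$. At each earlier iterate $j>k$ we have $\eta\le f/(2\rho)$, so (4.14) gives
$$f_{j+1}\le f_j\Big(1-\frac{T_{j+1}-T_j}{4(1+T_j)}\Big).$$
Therefore $f_i\le(1+T_i)^{-1/4}$. This proves (4.19), which is impossible for $T_i=R=f_0^{-4}$. The claim follows.

For large $M$ we conclude that $\sum_{i>k}\alpha_i\le R/(c_0M)\le1/2$. The directions are bounded, so the iterates converge, and $\mu_i\ge\mu_{k+1}/2>0$ for all $i>k$. ∎

**COROLLARY 4.4.** *Fix $\sigma,\gamma,\tau\in(0,1)$. Each of the following AHO methods converges to a nonoptimal pair on some program for which its starting point $x^0=s^0=e$ is feasible:*

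1. *path following in $\mathcal N_\infty^-(\gamma)$ or in $\mathcal N_\infty(\gamma)$ with rule (N);*
2. *the basic iteration of [1], which takes the separate steplengths $\min\{1,\tau\hat\alpha\}$ and $\min\{1,\tau\hat\beta\}$, where $\hat\alpha,\hat\beta$ are the primal and dual steps to the boundary.*

*Proof.* The first assertion is a case of Theorem 4.3. For the second, take the direct sum of the program for rule (F) and its mirror. By symmetry and induction, $\hat\alpha=\hat\beta$ at every iteration, and both halves reproduce the run of rule (F). ∎

**4.3. Keeping the product in the cone.** The natural safeguard is to stay in
$$\mathcal W(\gamma)=\{(x,s)\text{ strictly feasible}:\ x\circ s\succeq\gamma\mu e\}.$$
This set contains the central path, but it can be very thin. Consider the following program of order three, with $x^0=s^0=e$:
$$\text{minimize } X_{22}\quad\text{subject to}\quad X_{11}+x'=2,\quad X_{12}+\varepsilon X_{22}=\varepsilon,\quad X\succeq0,\ x'\ge0. \tag{4.20}$$

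**THEOREM 4.5.** *Let $0<\gamma<1$ and $0<\varepsilon\le1/32$. For the program (4.20), every polygonal path in $\mathcal W(\gamma)$ from a point with $\mu\ge\varepsilon^2$ to a point with $\mu\le\varepsilon^3$ has at least $\gamma/(49\sqrt\varepsilon)-1$ segments.*

*Proof.* The feasible pairs have the form
$$X=\begin{pmatrix}a&\varepsilon(1-c)\\ \varepsilon(1-c)&c\end{pmatrix},\quad x'=2-a,\qquad S=\begin{pmatrix}y&z\\z&1+2\varepsilon z\end{pmatrix},\quad s'=y,$$
and $3\mu=2y+c+2\varepsilon z$. Retain only the part of the path that begins at its last point with $\mu=\varepsilon^2$. On this part, $\mu\le\varepsilon^2$.

If $z\ge0$, then $z\le3\varepsilon/2$. If $z<0$, then $y>z^2$, so $2z^2+2\varepsilon z<3\varepsilon^2$. In both cases
$$|z|<2\varepsilon,\qquad2y+c\le7\varepsilon^2.$$
Since $x\circ s\succeq0$, twice the off-diagonal entry of $X\circ S$ is at most $3\mu$ in absolute value:
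$$|(a+c)z+\varepsilon(1-c)(1+y+2\varepsilon z)|\le3\varepsilon^2.$$
It follows that $|az+\varepsilon|\le3\varepsilon^2+25\varepsilon^3\le4\varepsilon^2$. With $\zeta=-z/\varepsilon$, and using $0<a<2$, we obtain
$$|a\zeta-1|\le4\varepsilon,\qquad\zeta>7/16. \tag{4.21}$$
The path thus stays close to a hyperbola.

Consider a segment from $(a_0,\zeta_0)$ to $(a_1,\zeta_1)$, with increments $\bar a,\bar\zeta$. Applying (4.21) at its endpoints and midpoint gives
$$|\bar a\bar\zeta|\le32\varepsilon,\qquad|\zeta_0\bar a+a_1\bar\zeta|\le8\varepsilon.$$
Hence $\zeta_0\bar a^2\le16\varepsilon+64\varepsilon$, so $|\bar a|\le14\sqrt\varepsilon$.

At the beginning of the retained path, $x'y\ge\gamma\varepsilon^2$ gives $x'\ge2\gamma/7$. At its end, $x'y\le3\varepsilon^3$ and $y>z^2>(7\varepsilon/16)^2$ give $x'\le16\varepsilon$. The number of segments is therefore at least $(2\gamma/7-16\varepsilon)/(14\sqrt\varepsilon)$, which implies the bound. ∎

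**COROLLARY 4.6.** *Let $\varepsilon=4^{-L}$ with $L\ge3$. Suppose a method for (4.20) starts at $(e,e)$ and keeps its iterates in $\mathcal W(\gamma)$. Suppose it uses Newton directions toward targets $w$ with $w\succeq\gamma(\operatorname{tr}w/3)e$, and common primal and dual steplengths in $[0,1]$. Then it needs at least $\gamma2^L/49-1$ steps to reach $\mu\le2^{-6L}$.*

*Proof.* The matrices $w$ satisfying the stated inequality form a convex cone. Let $w_\alpha$ be the product in (3.2), and let $\bar\alpha\in(0,1]$ be the steplength. For $0\le\alpha\le\bar\alpha$,
$$w_\alpha=\frac{\alpha^2}{\bar\alpha^2}\,w_{\bar\alpha}+\Big(1-\alpha-\frac{\alpha^2}{\bar\alpha^2}(1-\bar\alpha)\Big)w_0+\Big(\alpha-\frac{\alpha^2}{\bar\alpha}\Big)w.$$
All three coefficients are nonnegative. The whole step therefore lies in $\mathcal W(\gamma)$, and Theorem 4.5 applies. ∎

The predictor-corrector method of [6], started at the feasible point $(e,e)$, has this form for a fixed $\gamma$. It is therefore not polynomial.

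The corollary also applies to both algorithms of [13], read with the Jordan product and the Frobenius norm. For weight zero and starting point $(e,e)$, their targets are multiples of $e$. Their neighborhoods are $\|x\circ s-te\|_F\le\alpha t$ with $\alpha\le2/3$, and these lie in $\mathcal W(1/5)$. The bounds proved in [13] for the orthant would give $O(L)$ iterations. On (4.20), these algorithms either leave their neighborhoods or take $\Omega(2^L)$ iterations.

**4.4. Comparison of the three results.** All three proofs exploit the same effect. When $X$ is ill conditioned, a small deviation from centrality, measured by the eigenvalues of $XS$, can produce a very large off-diagonal entry in $X\circ S$. Newton's method removes only a fraction $\alpha$ of that entry in a step of length $\alpha$, to first order.

In Theorems 4.1 and 4.3, many other blocks make $X$ change rapidly while the entry persists, and $S$ runs out of room in the cone. In Theorem 4.5 the entry is not allowed to grow, and this restricts the length of every segment.

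The narrow-neighborhood methods of [8] escape Theorem 4.3 because their steps depend on the number of blocks. The Nesterov–Todd direction is computed after a scaling that makes $x$ and $s$ equal, so the effect does not arise. With rule (N) in $\mathcal N^-_\infty(\gamma)$, it reduces the gap by a factor $\epsilon$ in $O(n\log(1/\epsilon))$ iterations on all the programs of Section 4 [10].

## 5. Conclusions

Over the orthant, every interior point solves a wCP with a weight in the cone. A single indefinite $2\times2$ product is enough to defeat the Newton methods built on that fact. The long-step AHO method with a fixed centering parameter is not globally convergent, even from the identity on the central path. From suitable nearly centered points, no choice of centering parameters and steplengths in $[0,1]$ repairs it. Keeping the product uniformly inside the cone can cost exponentially many steps, and allowing prescribed weights outside the cone makes solvability NP-hard.

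We have not decided whether Mehrotra's predictor-corrector version of the AHO method can fail from the identity. Theorem 4.1 establishes its failure only from nearly centered points.
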